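\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Dm}{\Delta_{\min}}
\DeclareMathOperator{\sgn}{sgn}

\title{Chebyshev--Jackson spectral projectors for the FEAST SVDsolver:\\ sharp errors, a fourth-root degree threshold,\\ and a gap-free endpoint correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CJ-FEAST SVDsolver of Jia and Zhang applies subspace iteration to an approximate spectral projector $P$, a Chebyshev--Jackson series of degree $d\ge2$ in $A^TA$. We consider an interval $[a,b]$ that lies strictly between the extreme singular values of $A$ and has a singular value in its interior. Measure distances in the Chebyshev angle, and let $\Dm$ be the distance from $\{a,b\}$ to the singular values different from $a$ and $b$. The known error bound for $P$ is $\pi^6/(2(d+2)^3\Dm^4)$. It guarantees that the dominant eigenvalues of $P$ belong to the desired singular values once $d$ is of order $\Dm^{-4/3}$.

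We prove the bound $\pi^3/((d+2)\Dm)^3$, which is attained up to an absolute factor by every matrix with $(d+2)\Dm\ge\pi$. We then show that the correct eigenvalues already dominate when $d+2\ge7L^{-3/4}\Dm^{-1/4}$, where $L$ depends only on the width and the position of the interval. Unless the interval is symmetric in the angle, the exponent $1/4$ is optimal, and we find the exact asymptotic threshold. Finally, if $(d+2)L\ge4\pi$, we remove the dependence on $\Dm$ altogether. After a computable shift of the two ends by $O(d^{-4}L^{-3})$, the eigenvalues of the series are above, equal to, or below $1/2$ exactly when the singular values are inside, at an end of, or outside the interval. The corrected solver converges, in the sense of subspaces, at an explicit linear rate from a generic start.
\end{abstract}

\section{Introduction}

Many applications need only part of the singular value decomposition (SVD) of a large matrix. Given $A\in\mathbb R^{m\times n}$ with $m\ge n$ and an interval $[a,b]$, the problem considered here is to compute the $n_{sv}$ singular triplets $(\sigma,u,v)$ of $A$ with $\sigma\in[a,b]$, counted with multiplicity.

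Solvers of FEAST type \cite{Pol,TP} apply subspace iteration to an approximation $P$ of the spectral projector $P_S$ of $S=A^TA$ associated with the interval. The original solver obtains $P$ from a contour integral and has to solve shifted linear systems. The CJ-FEAST SVDsolver of Jia and Zhang \cite{JZ} needs only products with $A$ and $A^T$. It takes for $P$ a Chebyshev--Jackson (CJ) series of degree $d$, a filter used earlier in the kernel polynomial method \cite{WWAF} and for counting eigenvalues \cite{DPS}.

The theory of this solver rests on pointwise error estimates for the series and on their consequence \cite[Theorem 4.1]{JZ},
\begin{equation}\label{old}
\|P_S-P\|\le\frac{\pi^6}{2(d+2)^3\Dm^4}.
\end{equation}
Here $\Dm$ is the gap, in the Chebyshev angle, between the ends of the interval and the other singular values. The same theorem shows that $\|P_S-P\|<1/4$ if
\begin{equation}\label{olddeg}
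d+2\ge 2^{1/3}\pi^2\Dm^{-4/3},
\end{equation}
and deduces that the $n_{sv}$ largest eigenvalues of $P$ then belong to the desired singular values. We call this last property the \emph{correct ordering}. The estimates of \cite{JZ} also underlie the augmented matrix and generalized SVD solvers \cite{JZ2,JZ3}, and the series is used in the block method of Jia and Liu \cite{JL}.

Several other results bear on \eqref{old} and \eqref{olddeg}. Xu, Ni, Li and Zhang \cite{XNLZ} bound the error of the undamped and Lanczos-damped series by $O(1/(d\Dm))$. They obtain the correct ordering for $d$ of order $\Dm^{-1}$, and these filters need not take values in $[0,1]$. Shah, Urschel and West \cite{SUW} determine the sharp constant of the CJ series on Lipschitz functions, a class that excludes step functions. Polynomials designed for a known gap approximate a step with an error that is exponentially small in $d\Dm$ \cite{EY,LC}. In the bounds for step functions just mentioned, the degree grows at least like $\Dm^{-1}$. This is awkward, because $\Dm$ is unknown and can be arbitrarily small. By contrast, the rational filter given by the trapezoidal rule on a circle is of Butterworth type \cite{GPTV}, so it exceeds $1/2$ precisely in the interior of the interval, whatever the gap.

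In this paper we determine the accuracy of $P$ and the degree that the correct ordering really requires. Throughout, $d\ge2$, and $[a,b]$ lies strictly between the extreme singular values and has a singular value in its interior. Let $L$ be the smallest of three angles: the width of the interval, and twice its distance to each end of the spectrum. Unlike $\Dm$, it is known before the computation starts. Our results are as follows.
\begin{enumerate}
\item We replace \eqref{old} by $\|P_S-P\|\le\pi^3/((d+2)\Dm)^3$. If $(d+2)\Dm\ge\pi$, a lower bound of the same order holds for every matrix (Theorem~\ref{thm:acc}). We also find the exact worst-case pointwise error and the leading term of the error at each point (Theorem~\ref{thm:point}).
\item The correct ordering holds as soon as $d+2\ge7L^{-3/4}\Dm^{-1/4}$ (Theorem~\ref{thm:order}). Both exponents are optimal. For a fixed interval that is not symmetric in the angle, we compute the exact asymptotic threshold (Theorem~\ref{thm:threshold}).
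\item If $(d+2)L\ge4\pi$, a small shift of the two ends in the coefficients of the series gives the correct ordering \emph{for every value of $\Dm$} (Theorem~\ref{thm:corr}). For $(d+2)\Dm\le\pi$, the resulting distance of the eigenvalues from $1/2$ is within a factor $4\pi$ of the best that any polynomial of degree $d$ with values in $[0,1]$ can guarantee (Proposition~\ref{prop:bern}).
\end{enumerate}

Some ingredients are not ours. The kernel of the series is the Fej\'er--Korovkin kernel, whose closed form is classical \cite{Kor}. The cubic decay of its tail has been exploited, in a discrete setting, in quantum phase estimation \cite{RIK}. The idea of moving a filter until its values at the two ends agree is due to Li, Xi, Vecharynski, Yang and Saad \cite{LXVYS}, who apply it to an expansion of the Dirac function. For the CJ step filter we prove that such a shift exists, bound its size, and show that it puts every other value on the correct side of $1/2$.

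Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:point} treats the pointwise errors, and Section~\ref{sec:proj} the approximate spectral projector and its correction. Section~\ref{sec:conv} gives the consequences for the solver, and Section~\ref{sec:end} concludes. We write $\|\cdot\|$ for the 2-norm, $\sigma_{\min}$ for the smallest singular value of $A$, and $e_i$ for the $i$th coordinate vector. Arithmetic is assumed to be exact.

\section{Preliminaries}\label{sec:pre}

Let $\sigma_1,\dots,\sigma_n$ be the singular values of $A$, in no particular order, and let $v_1,\dots,v_n$ be orthonormal right singular vectors. We assume that $\sigma_{\min}<a<b<\|A\|$ and that $(a,b)$ contains a singular value. Put
\[
l(x)=\frac{2x-\|A\|^2-\sigma_{\min}^2}{\|A\|^2-\sigma_{\min}^2},\qquad
\theta_i=\arccos l(\sigma_i^2),\quad \alpha=\arccos l(a^2),\quad \beta=\arccos l(b^2),
\]
so that $0<\beta<\alpha<\pi$. Let $g$ be the even $2\pi$-periodic function that equals $1$ on $(\beta,\alpha)$, $1/2$ at $\alpha$ and $\beta$, and $0$ on the rest of $[0,\pi]$. As in \cite{JZ}, the spectral projector is $P_S=\sum_i g(\theta_i)v_iv_i^T$. For $\theta\in[0,\pi]$ define
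\[
\Delta_\theta=\min\{|\theta-\alpha|,|\theta-\beta|\},\qquad
\Dm=\min_{\theta_i\ne\alpha,\beta}\Delta_{\theta_i},\qquad
L=\min\{\alpha-\beta,\,2\beta,\,2\pi-2\alpha\}.
\]
The jumps $\pm\alpha,\pm\beta$ of $g$ divide the circle into four arcs, and $L$ is the length of the shortest. The angles $\theta_i$ include $0$, $\pi$ and a point of $(\beta,\alpha)$. Hence
\begin{equation}\label{DL}
\Dm\le L/2\le\pi/4 .
\end{equation}

For $d\ge2$ we always write
\[
N=d+2,\qquad \zeta=\pi/N .
\]
With $T_j$ the Chebyshev polynomials of the first kind, the CJ series is
\begin{equation}\label{series}
\psi_d(x)=\frac{\alpha-\beta}{\pi}+\frac2\pi\sum_{j=1}^d\rho_{j,d}\frac{\sin j\alpha-\sin j\beta}{j}\,T_j(x),\qquad
\rho_{j,d}=\Bigl(1-\frac jN\Bigr)\cos j\zeta+\frac{\cot\zeta}{N}\sin j\zeta .
\end{equation}
Set $q_d(\theta)=\psi_d(\cos\theta)$ and $P=\psi_d(l(S))$. The eigenvalue of $P$ belonging to $v_i$ is $\gamma_i=q_d(\theta_i)$, and
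\begin{equation}\label{norm}
\|P_S-P\|=\max_i|q_d(\theta_i)-g(\theta_i)| .
\end{equation}
We take the following facts from \cite[Section 3]{JZ}; see also \cite[Section 1.1.2]{Riv}.

\begin{lemma}\label{lem:conv}
The kernel
\[
K(\tau)=\frac1\pi\Bigl(\frac12+\sum_{j=1}^d\rho_{j,d}\cos j\tau\Bigr)
=\frac1{\pi N}\Bigl|\sum_{j=1}^{N-1}\sin(j\zeta)\,\mathrm e^{\mathrm ij\tau}\Bigr|^2
\]
is even, nonnegative, and has integral $1$ over a period. Moreover,
\begin{equation}\label{conv}
q_d(\theta)=\int_{-\pi}^{\pi}g(\theta+\tau)K(\tau)\,d\tau=\int_\beta^\alpha\bigl(K(\theta-y)+K(\theta+y)\bigr)\,dy .
\end{equation}
In particular, $0\le q_d\le1$.
\end{lemma}

Differentiating \eqref{conv} gives
\begin{equation}\label{deriv}
q_d'(\theta)=K(\theta-\beta)-K(\theta-\alpha)+K(\theta+\alpha)-K(\theta+\beta).
\end{equation}

\section{Sharp pointwise errors of the Chebyshev--Jackson series}\label{sec:point}

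The proof of \eqref{old} uses the fourth moment of $K$. We work instead with its height near the origin and with its tail.

\begin{lemma}\label{lem:K}
For $\cos\tau\ne\cos\zeta$,
\begin{equation}\label{closed}
K(\tau)=\frac{\cos^2(N\tau/2)}{\pi N}\,\phi(\tau),\qquad \phi(\tau)=\frac{\sin^2\zeta}{(\cos\zeta-\cos\tau)^2}.
\end{equation}
Furthermore,
\begin{align}
\frac1{4\zeta}\le K(\tau)&\le\frac4{\pi^2\zeta}&&\text{for } |\tau|\le\zeta,\label{near}\\
K(\tau)&\le\frac1{18\zeta}&&\text{for } 2\zeta\le\tau\le2\pi-2\zeta,\ \text{ if }\zeta\le\pi/8.\label{far}
\end{align}
\end{lemma}

\begin{proof}
Let $s_j=\sin j\zeta$. Since $s_{j-1}+s_{j+1}=2s_j\cos\zeta$ and $s_0=s_N=0$,
\[
2(\cos\tau-\cos\zeta)\sum_{j=1}^{N-1}s_j\mathrm e^{\mathrm ij\tau}=(1+\mathrm e^{\mathrm iN\tau})\sin\zeta ,
\]
which proves \eqref{closed}.

Since $s_{N-j}=s_j$, we also have $\pi NK(\tau)=\bigl(\sum_js_j\cos((j-N/2)\tau)\bigr)^2$. Each term of this sum is positive and nonincreasing on $[0,\zeta]$, and at $\tau=\zeta$ the sum is $\sum_js_j^2=N/2$. So on $[-\zeta,\zeta]$ the kernel lies between $K(\zeta)=1/(4\zeta)$ and $K(0)=\cot^2(\zeta/2)/(\pi N)\le4/(\pi^2\zeta)$.

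Finally, $\phi$ decreases on $(\zeta,\pi]$ and is symmetric about $\pi$, and $\cos\zeta-\cos2\zeta=(1-\cos\zeta)(1+2\cos\zeta)$. In the range of \eqref{far} we therefore have $K(\tau)\le K(0)/(1+2\cos\zeta)^2\le K(0)/8<1/(18\zeta)$.
\end{proof}

For $|x|<2\pi$ define the odd functions
\[
R(x)=\tfrac12\sgn x-\int_0^xK(\tau)\,d\tau,\qquad
G(x)=\cot\frac x2+\frac13\cot^3\frac x2\quad(x\neq0),\qquad G(0)=0 .
\]
On $(0,2\pi)$ we have $R(x)=\int_x^\pi K$ and $G(x)=\frac12\int_x^\pi\csc^4(\tau/2)\,d\tau$. On that interval both functions are decreasing, and both change sign under $x\mapsto2\pi-x$.

We need an elementary averaging estimate. If $f\ge0$ is nonincreasing on $[x,y]$, then
\begin{equation}\label{avg}
\Bigl|\int_x^yf(\tau)\cos N\tau\,d\tau\Bigr|\le\int_x^{\min\{y,\,x+2/N\}}f(\tau)\,d\tau .
\end{equation}
Indeed, for the indicator of $[x,z]$ this says $|\int_x^z\cos N\tau\,d\tau|\le\min\{z-x,2/N\}$. The general case follows by integrating over the level sets of $f$.

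\begin{lemma}\label{lem:R}
For $0<x\le\pi$,
\begin{equation}\label{Rup}
R(x)\le\frac12-\frac14\min\Bigl\{1,\frac x\zeta\Bigr\}\qquad\text{and}\qquad R(x)\le\frac12\Bigl(\frac\zeta x\Bigr)^3 .
\end{equation}
For $(\pi+2)/N<x\le\pi$,
\begin{equation}\label{sand}
\frac{\pi}{4N^3}\,G\Bigl(x+\frac2N\Bigr)\le R(x)\le\frac{\pi}{4N^3}\,G\Bigl(x-\frac{\pi+2}N\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
The first bound in \eqref{Rup} follows from \eqref{near}. The second is trivial for $x\le\zeta$. Let $\zeta<\tau\le\pi$, $t=\tan(\zeta/2)$ and $c=\cot(\tau/2)$. Then
\begin{equation}\label{phi2}
\sqrt{\phi(\tau)}=\frac{t\csc^2(\tau/2)}{1-t^2c^2}=\frac{\sin\zeta}{2\sin\frac{\tau+\zeta}2\sin\frac{\tau-\zeta}2}.
\end{equation}
We claim that
\begin{equation}\label{W}
W:=\frac{|\cos(N\tau/2)|}{1-t^2c^2}\quad\text{satisfies}\quad W^2\le1.1\,(2+\cos\tau).
\end{equation}
Put $r=\tau/\zeta$. Since $(\tan y)/y$ increases, $tc\le1/r$. There are three cases.
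\begin{itemize}
\item Let $r\le2$, so that $\tau\le\pi/2$. The inequality $\cos(\pi z/2)\le1-z^2$, valid for $|z|\le1$, with $z=2-r$ gives $|\cos(\pi r/2)|\le(r-1)(3-r)$. Hence $W\le r^2(3-r)/(r+1)\le\frac12r^{3/2}(3-r)$. The last expression is largest at $r=9/5$, so $W^2\le6561/3125<2.2$.
\item Let $r>2$ and $\tau\le\pi/2$. Then $W\le4/3$, so again $W^2<2.2$.
\item Let $\tau>\pi/2$. Then $c<1$ and $t^2<1/4$, so $(1-t^2c^2)^2(1+c^2)\ge(1-c^2/2)(1+c^2)\ge1$. Hence $W^2\le1+c^2\le(1+3c^2)/(1+c^2)=2+\cos\tau$.
\end{itemize}
This proves \eqref{W}. From $\zeta\le\pi/4$ we get $t/\zeta\le(4/\pi)\tan(\pi/8)<0.528$, and so $1.1\,t^2/\pi^2<\zeta^2/32$. Therefore
\[
K(\tau)=\frac{\zeta t^2W^2}{\pi^2\sin^4(\tau/2)}\le\frac{\zeta^3(2+\cos\tau)}{32\sin^4(\tau/2)}=\frac32\zeta^3\sum_{k\in\mathbb Z}\frac1{(\tau+2\pi k)^4}.
\]
The last identity comes from differentiating $\sum_k(\tau+2\pi k)^{-2}=\frac14\csc^2(\tau/2)$ twice. As $\tau$ runs over $[x,\pi]$, the numbers $|\tau+2\pi k|$ run over nonoverlapping subintervals of $[x,\infty)$. So $R(x)\le\frac32\zeta^3\int_x^\infty y^{-4}dy$ for $x>\zeta$, which completes the proof of \eqref{Rup}.

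Next use $t\ge\zeta/2$ in the first form of \eqref{phi2}, and $\sin\frac{\tau+\zeta}2\ge\sin\frac{\tau-\zeta}2$ in the second. This gives
\begin{equation}\label{phi3}
\frac{\zeta^2}4\csc^4\frac\tau2\le\phi(\tau)\le\frac{\zeta^2}4\csc^4\frac{\tau-\zeta}2,\qquad \zeta<\tau\le\pi .
\end{equation}
For the lower bound in \eqref{sand} we may assume $x+2/N\le\pi$, since otherwise its left side is negative. Write $\cos^2(N\tau/2)=(1+\cos N\tau)/2$ and apply \eqref{avg} to each of the two decreasing functions in \eqref{phi3}. For the upper bound, note also that the integral of such a function over $[x,\min\{\pi,x+2/N\}]$ is at most its integral over $[x-2/N,x]$. We obtain
\[
\frac{\zeta^2}{8\pi N}\int_{x+2/N}^\pi\csc^4\frac\tau2\,d\tau\le R(x)\le\frac{\zeta^2}{8\pi N}\int_{x-2/N}^\pi\csc^4\frac{\tau-\zeta}2\,d\tau ,
\]
and \eqref{sand} follows.
\end{proof}

\begin{theorem}\label{thm:point}
Let $d\ge2$, $0<\beta<\alpha<\pi$ and $\theta\in[0,\pi]$.
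\begin{enumerate}
\item[(i)] If $\theta\ne\alpha,\beta$, then
\begin{equation}\label{pt}
|q_d(\theta)-g(\theta)|\le R(\Delta_\theta)+R\bigl(\max\{\Delta_\theta,L-\Delta_\theta\}\bigr)\le2R(\Delta_\theta)\le\frac{\pi^3}{(d+2)^3\Delta_\theta^3}.
\end{equation}
For every $\Delta\in(0,\pi)$, the supremum of the error over all $\alpha,\beta,\theta$ with $\Delta_\theta=\Delta$ is exactly $2R(\Delta)$.
\item[(ii)] Put $L_\alpha=\min\{\alpha-\beta,2\pi-2\alpha\}$ and $L_\beta=\min\{\alpha-\beta,2\beta\}$. For $\theta\in\{\alpha,\beta\}$,
\begin{equation}\label{ends}
\bigl|q_d(\theta)-\tfrac12\bigr|\le R(L_\theta)\le\frac{\pi^3}{2(d+2)^3L_\theta^3}.
\end{equation}
\item[(iii)] For fixed $\alpha,\beta,\theta$ and $d\to\infty$,
\begin{equation}\label{asym}
q_d(\theta)-g(\theta)=\frac{\pi}{4N^3}\bigl(G(\theta-\alpha)-G(\theta-\beta)+G(\theta+\beta)-G(\theta+\alpha)\bigr)+O(N^{-4}).
\end{equation}
The leading coefficient is nonzero whenever $\theta\ne\alpha,\beta$.
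\end{enumerate}
\end{theorem}

\begin{proof}
(i) The point $\theta$ lies in one of the four open arcs on which $g$ is constant. Its distances along the arc to the two ends are $\Delta_\theta$ and some $y\ge\max\{\Delta_\theta,L-\Delta_\theta\}$. By \eqref{conv}, the error is at most
\[
1-\int_{-\Delta_\theta}^{y}K(\tau)\,d\tau=R(\Delta_\theta)+R(y).
\]
The monotonicity of $R$ and \eqref{Rup} now give \eqref{pt}. For $\theta=0$ and $\beta=\Delta$ the error equals $2R(\Delta)-2R(\alpha)$, which tends to $2R(\Delta)$ as $\alpha\to\pi$.

(ii) The function $g$ equals $1$ on an arc of length $L_\theta$ on one side of $\theta$, and $0$ on such an arc on the other side. So both $q_d(\theta)$ and $1-q_d(\theta)$ are at least $\int_0^{L_\theta}K=\frac12-R(L_\theta)$.

(iii) On $[0,\pi]$ we have $g(\theta)=\frac12(\sgn(\theta-\beta)-\sgn(\theta-\alpha))$. With \eqref{conv} this gives the identity
\[
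q_d(\theta)-g(\theta)=R(\theta-\alpha)-R(\theta-\beta)+R(\theta+\beta)-R(\theta+\alpha).
\]
By \eqref{sand} and the symmetries of $R$ and $G$, we have $R(x)=\frac\pi{4N^3}G(x)+O(N^{-4})$ for each fixed $|x|<2\pi$. This proves \eqref{asym}. If $\theta\ne\alpha,\beta$, then $g(\theta+\tau)-g(\theta)$ does not change sign, and it has modulus $1$ on some fixed interval $[x,y]\subset(0,2\pi)$ with $x<y$. The error is then at least $R(x)-R(y)$, and $G(x)>G(y)$. So the leading coefficient is nonzero.
\end{proof}

\begin{remark}
The last bound in \eqref{pt} is $2\Delta_\theta/\pi^3$ times that of \cite[Theorem 3.2]{JZ}, and the last bound in \eqref{ends} is $L_\theta/\pi^3$ times that of \cite[Theorem 3.3]{JZ}. By \eqref{sand}, the worst-case error $2R(\Delta)$ is asymptotic to $4\pi/(3N^3\Delta^3)$ when $\Delta\to0$ and $N\Delta\to\infty$. Part (iii) proves that the rate $d^{-3}$ is exact, as was observed numerically in \cite{JZ}.
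\end{remark}

\section{The approximate spectral projector}\label{sec:proj}

\subsection{Its accuracy}

\begin{theorem}\label{thm:acc}
In the setting of Section~\ref{sec:pre},
\begin{equation}\label{accup}
\|P_S-P\|\le2R(\Dm)\le\frac{\pi^3}{(d+2)^3\Dm^3}.
\end{equation}
In particular, $\|P_S-P\|<1/4$ if $d+2\ge5/\Dm$. If $(d+2)\Dm\ge\pi$, then also
\begin{equation}\label{acclow}
\|P_S-P\|\ge\frac{7}{4\,((d+2)\Dm+2)^3}.
\end{equation}
\end{theorem}

\begin{proof}
Bound \eqref{accup} follows from \eqref{norm}, \eqref{pt} and \eqref{ends}, because $L_\alpha,L_\beta\ge L\ge\Dm$. The second claim follows from $(\pi/5)^3<1/4$.

For \eqref{acclow}, choose $i$ with $\Delta_{\theta_i}=\Dm$. Beyond the jump nearest to $\theta_i$ there is an arc of length at least $L\ge2\Dm$ on which $g=1-g(\theta_i)$. Since $g(\theta_i+\tau)-g(\theta_i)$ does not change sign, the error at $\theta_i$ is at least the integral of $K$ over $[\Dm,3\Dm]$. By \eqref{DL} and the hypothesis, this interval lies in $[\zeta,\pi]$, where $\phi(\tau)\ge4\zeta^2\tau^{-4}$ by \eqref{phi3}. With $x=N\Dm$, estimate \eqref{avg} gives
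\[
\int_{\Dm}^{3\Dm}K(\tau)\,d\tau\ge\frac{2\zeta^2}{\pi N}\int_{\Dm+2/N}^{3\Dm}\frac{d\tau}{\tau^4}=\frac{2\pi}3\Bigl(\frac1{(x+2)^3}-\frac1{(3x)^3}\Bigr).
\]
For $x\ge\pi$ we have $((x+2)/(3x))^3<0.163$, and $\frac{2\pi}3\cdot0.837>\frac74$.
\end{proof}

Thus all conclusions of \cite[Theorem 4.1]{JZ} hold with $d+2\ge5/\Dm$ in place of \eqref{olddeg}. A small value of $\|P_S-P\|$ cannot be had with a degree of lower order, even with another polynomial.

\begin{proposition}\label{prop:bern}
Fix $\sigma_{\min},a,b,\|A\|$ and $0<\Delta\le L/2$. There is a matrix with these data and $\Dm=\Delta$ such that
\[
\|P_S-\psi(l(S))\|\ge\tfrac12-\tfrac12d\Delta
\]
for every polynomial $\psi$ of degree at most $d$ with $0\le\psi\le1$ on $[-1,1]$.
\end{proposition}

\begin{proof}
Take the diagonal matrix with angles $0,\beta-\Delta,\beta+\Delta,\pi$. By Bernstein's inequality, applied to $\psi(\cos\theta)-\frac12$, the derivative of $\psi(\cos\theta)$ has modulus at most $d/2$. Its values at $\beta\pm\Delta$ thus differ by at most $d\Delta$, while those of $g$ differ by $1$.
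\end{proof}

\subsection{The degree needed for the correct ordering}

The correct ordering asks for much less than a small norm. Near an end, $q_d$ has slope of order $N$, and at the end itself it misses $1/2$ by only $O(N^{-3})$. A gap of order $N^{-4}$ is therefore enough.

\begin{theorem}\label{thm:order}
In the setting of Section~\ref{sec:pre}, suppose that
\begin{equation}\label{quarter}
d+2\ge7L^{-3/4}\Dm^{-1/4}.
\end{equation}
Then $\|P_S-P\|<1/2$. With $\varepsilon=R(L)$,
\[
\gamma_i>\tfrac12+\varepsilon\ \text{ if }\sigma_i\in(a,b),\qquad
|\gamma_i-\tfrac12|\le\varepsilon\ \text{ if }\sigma_i\in\{a,b\},\qquad
\gamma_i<\tfrac12-\varepsilon\ \text{ if }\sigma_i\notin[a,b].
\]
In particular, the $n_{sv}$ largest eigenvalues of $P$ belong to the desired singular values.
\end{theorem}

\begin{proof}
The middle statement follows from \eqref{ends}, and $\varepsilon<1/2$. Let $\theta_i\ne\alpha,\beta$. The second argument of $R$ in \eqref{pt} is at least $L/2$, so \eqref{Rup} gives
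\[
|\gamma_i-g(\theta_i)|+\varepsilon\le R(\Dm)+R(L/2)+R(L)\le\frac12-\frac14\min\Bigl\{1,\frac{\Dm}\zeta\Bigr\}+\frac92\Bigl(\frac\zeta L\Bigr)^3 .
\]
It suffices to show that the right side is below $1/2$, that is, $18(\zeta/L)^3<\min\{1,\Dm/\zeta\}$. Condition \eqref{quarter} gives $\Dm L^3\ge(7/\pi)^4\zeta^4>24\zeta^4$, and so $18(\zeta/L)^3<\Dm/\zeta$. With \eqref{DL} it also gives $L^4>48\zeta^4$, and so $(L/\zeta)^3>48^{3/4}>18$.
\end{proof}

The next theorem shows that this fourth-root law is the true behaviour of the series.

\begin{theorem}\label{thm:threshold}
Fix $\sigma_{\min},a,b,\|A\|$, and hence $\alpha$ and $\beta$. Put
\[
D=G(2\alpha)-2G(\alpha+\beta)+G(2\beta),\qquad \kappa_*=\frac{\pi^4}{32}|D| .
\]
Then $\kappa_*>0$ unless $\alpha+\beta=\pi$. For each $\kappa>0$ and all sufficiently large $d$ the following hold.
\begin{enumerate}
\item[(i)] If $\kappa>\kappa_*$, every matrix with these data and $\Dm\ge\kappa N^{-4}$ satisfies $\gamma_i>\gamma_j$ whenever $\sigma_i\in(a,b)$ and $\sigma_j\notin[a,b]$.
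\item[(ii)] If $\kappa<\kappa_*$, there is a $4\times4$ matrix with these data, $n_{sv}=1$ and $\Dm=\kappa N^{-4}$, for which the largest eigenvalue of $P$ is simple and belongs to a singular value outside $[a,b]$.
\end{enumerate}
\end{theorem}

\begin{proof}
With $s=\alpha+\beta$,
\[
D=\frac12\int_0^{\alpha-\beta}\Bigl(\csc^4\frac{s-y}2-\csc^4\frac{s+y}2\Bigr)dy .
\]
Since $\sin\frac{s+y}2-\sin\frac{s-y}2=2\cos\frac s2\sin\frac y2$, the integrand has the sign of $\pi-s$. This proves the first claim.

Put $\Delta=\kappa N^{-4}$. By \eqref{closed}, $K=O(N^{-3})$ uniformly at a fixed positive distance from $2\pi\mathbb Z$. So \eqref{deriv} gives
\[
q_d'(\theta)=K(\theta-\beta)+O(N^{-3})\ \text{ for }|\theta-\beta|\le\zeta,\qquad
q_d'(\theta)=-K(\theta-\alpha)+O(N^{-3})\ \text{ for }|\theta-\alpha|\le\zeta .
\]
By \eqref{near}, for large $d$ the function $q_d$ increases on the first of these intervals and decreases on the second. For $|\tau|\le\Delta$, formula \eqref{closed} gives $K(\tau)=(4N/\pi^3)(1+o(1))$ uniformly. Hence
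\begin{equation}\label{local}
q_d(\beta\pm\Delta)=q_d(\beta)\pm\frac{4\kappa}{\pi^3N^3}+o(N^{-3}),\qquad
q_d(\alpha\mp\Delta)=q_d(\alpha)\pm\frac{4\kappa}{\pi^3N^3}+o(N^{-3}).
\end{equation}
These four values tend to $1/2$. For $\Delta_\theta\ge\zeta$, on the other hand, \eqref{pt} and \eqref{Rup} give $|q_d(\theta)-g(\theta)|\le\frac14+o(1)$ uniformly.

Now restrict $\theta$ to the points of $[0,\pi]$ with $\Delta_\theta\ge\Delta$. By the preceding paragraph, for large $d$ the minimum $m_{\rm in}$ of $q_d$ inside $(\beta,\alpha)$ is attained at $\beta+\Delta$ or $\alpha-\Delta$. Likewise, the maximum $m_{\rm out}$ outside $[\beta,\alpha]$ is attained at $\beta-\Delta$ or $\alpha+\Delta$. From \eqref{asym},
\[
q_d(\beta)-q_d(\alpha)=\frac{\pi D}{4N^3}+O(N^{-4}).
\]
Together with \eqref{local}, this yields
\[
m_{\rm in}-m_{\rm out}=\frac{8\kappa}{\pi^3N^3}-\frac{\pi|D|}{4N^3}+o(N^{-3})=\frac8{\pi^3N^3}\bigl(\kappa-\kappa_*+o(1)\bigr),
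\]
which proves (i). For (ii), take the diagonal matrix whose angles are $0$, $\pi$, and points at which $m_{\rm in}$ and $m_{\rm out}$ are attained. Then $m_{\rm out}>m_{\rm in}$, while $q_d(0)$ and $q_d(\pi)$ tend to $0$.
\end{proof}

\begin{remark}
In case (ii), subspace iteration with dimension $n_{sv}$ converges to an unwanted singular vector from almost every starting vector. If $\alpha$ is fixed and $\beta\to0$, then $L=2\beta$ and $\kappa_*\sim\pi^4/(12L^3)$. So the power of $L$ in \eqref{quarter} is optimal as well, and the constant $7$ cannot be lowered below $\pi/12^{1/4}\approx1.69$.
\end{remark}

\subsection{An endpoint correction that removes the gap}

The failure in Theorem~\ref{thm:threshold}(ii) occurs because $q_d(\alpha)\ne q_d(\beta)$. We repair it by expanding a slightly different step function. For $s=(s_1,s_2)$, let $q^s$ denote $q_d$ with $\beta$ and $\alpha$ replaced in \eqref{series} by $\beta-s_1$ and $\alpha+s_2$. Define
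\[
\Phi(s)=s-2\zeta\bigl(q^s(\beta)-\tfrac12,\ q^s(\alpha)-\tfrac12\bigr).
\]
One evaluation of $\Phi$ costs $O(d)$ scalar operations and no product with $A$.

\begin{theorem}\label{thm:corr}
Suppose that $(d+2)L\ge4\pi$, and put $\delta=4\zeta^4/L^3$. Then $\Phi$ maps $[-\delta,\delta]^2$ into itself and is a contraction there, with constant $13/18$ in the maximum norm. Let $s^*$ be its fixed point, and write $q^{s^*}(\theta)=\tilde q(\theta)=\tilde\psi(\cos\theta)$. Then $0\le\tilde q\le1$, $\tilde q(\alpha)=\tilde q(\beta)=\frac12$, and for every $\theta\in[0,\pi]\setminus\{\alpha,\beta\}$,
\begin{equation}\label{corrpt}
|\tilde q(\theta)-g(\theta)|\le\omega(\Delta_\theta),\qquad
\omega(x):=\min\Bigl\{\frac12-\frac18\min\Bigl\{1,\frac x\zeta\Bigr\},\ \frac54\Bigl(\frac\zeta x\Bigr)^3\Bigr\}.
\end{equation}
Consequently, whatever the value of $\Dm$, the matrix $\tilde P=\tilde\psi(l(S))$ satisfies
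\[
\|P_S-\tilde P\|\le\omega(\Dm)<\tfrac12 ,
\]
and its eigenvalues $\tilde\gamma_i=\tilde q(\theta_i)\in[0,1]$ satisfy
\[
\tilde\gamma_i>\tfrac12\ \text{ if }\sigma_i\in(a,b),\qquad
\tilde\gamma_i=\tfrac12\ \text{ if }\sigma_i\in\{a,b\},\qquad
\tilde\gamma_i<\tfrac12\ \text{ if }\sigma_i\notin[a,b].
\]
\end{theorem}

\begin{proof}
The hypothesis gives $\zeta\le L/4\le\pi/8$ and $\delta\le\zeta/16$. For $s\in[-\delta,\delta]^2$ put $\beta'=\beta-s_1$ and $\alpha'=\alpha+s_2$. Then $0<\beta'<\alpha'<\pi$, so the results of Sections~\ref{sec:pre} and~\ref{sec:point} apply to $q^s$. In particular $0\le q^s\le1$.

Suppose that $|\theta-\beta|\le\zeta-\delta$. Then $\theta$ is within $\zeta$ of $\beta'$, and its distance on the circle from each of $-\beta'$ and $\pm\alpha'$ is at least $L-\zeta>2\zeta$. By \eqref{near} and \eqref{far},
\begin{equation}\label{four}
\frac1{4\zeta}\le K(\theta-\beta')\le\frac4{\pi^2\zeta},\qquad 0\le K(\theta+\beta'),\ K(\theta\pm\alpha')\le\frac1{18\zeta}.
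\end{equation}
The same holds with the roles of $\alpha$ and $\beta$ exchanged.

We first prove the contraction property. By \eqref{conv},
\[
\frac{\partial q^s(\theta)}{\partial s_1}=K(\theta-\beta')+K(\theta+\beta'),\qquad
\frac{\partial q^s(\theta)}{\partial s_2}=K(\theta-\alpha')+K(\theta+\alpha').
\]
Use \eqref{four} at $\theta=\beta$ and its counterpart at $\theta=\alpha$, and note that $4/\pi^2+1/18<1/2$. The Jacobian of $s\mapsto(q^s(\beta),q^s(\alpha))$ then has diagonal entries in $[1/(4\zeta),1/(2\zeta)]$ and off-diagonal entries in $[0,1/(9\zeta)]$. So the Jacobian of $\Phi$ has maximum norm at most $\frac12+\frac29=\frac{13}{18}$. By \eqref{ends},
\[
\|\Phi(0)\|_\infty\le2\zeta R(L)\le\zeta^4/L^3=\delta/4 .
\]
Since $\frac14+\frac{13}{18}<1$, the map $\Phi$ sends the square into itself. Banach's theorem gives the unique fixed point $s^*$, and at that point $\tilde q(\alpha)=\tilde q(\beta)=\frac12$.

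We turn to \eqref{corrpt}, with $\alpha',\beta'$ now taken at $s^*$. By \eqref{deriv} and \eqref{four},
\[
\tilde q'(\theta)\ge\frac1{4\zeta}-\frac2{18\zeta}>\frac1{8\zeta}\qquad\text{for }|\theta-\beta|\le\zeta-\delta .
\]
In the same way, $\tilde q'(\theta)<-1/(8\zeta)$ for $|\theta-\alpha|\le\zeta-\delta$. Integrating from the nearest end gives
\[
|\tilde q(\theta)-g(\theta)|\le\frac12-\frac{\Delta_\theta}{8\zeta}\qquad\text{for }0<\Delta_\theta\le\zeta-\delta .
\]

Now let $\Delta_\theta>\zeta-\delta$. Then $\Delta_\theta>\delta$, so the shifted step function agrees with $g$ at $\theta$. The distance from $\theta$ to $\{\alpha',\beta'\}$ is at least $\Delta_\theta-\delta\ge7\zeta/8$. The shortest of the four shifted arcs has length at least $L-2\delta\ge31\zeta/8$. Applying \eqref{pt} to the shifted step function, and then \eqref{Rup}, we find
\[
|\tilde q(\theta)-g(\theta)|\le R\Bigl(\frac{7\zeta}8\Bigr)+R\Bigl(\frac{31\zeta}{16}\Bigr)\le\frac12-\frac7{32}+\frac12\Bigl(\frac{16}{31}\Bigr)^3<\frac12-\frac18 .
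\]
This proves the first bound in \eqref{corrpt} for all $\theta\ne\alpha,\beta$.

The second bound is trivial for $\Delta_\theta\le\zeta$. For $\Delta_\theta>\zeta$ we have $\Delta_\theta-\delta\ge\frac{15}{16}\Delta_\theta$, and \eqref{pt} bounds the error by $(16/15)^3(\zeta/\Delta_\theta)^3<\frac54(\zeta/\Delta_\theta)^3$.

The statements on $\tilde P$ follow because $\omega$ is nonincreasing and $\omega<1/2$ on $(0,\infty)$.
\end{proof}

\begin{remark}
The polynomial $\tilde\psi$ depends only on $d$, $\alpha$ and $\beta$, and applying $\tilde P$ costs the same as applying $P$. For $N\Dm\le\pi$ the theorem gives $\frac12-\|P_S-\tilde P\|\ge N\Dm/(8\pi)$. By Proposition~\ref{prop:bern}, no polynomial of degree $d$ with values in $[0,1]$ can guarantee more than $d\Dm/2$.
\end{remark}

Table~\ref{tab} evaluates the four sufficient conditions. The first two rows also guarantee an error below $1/4$, and the last two an error below $1/2$.

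\begin{table}[h]
\centering
\caption{Values of $d+2$ that guarantee the correct ordering when $L=0.1$.}\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|}
\hline
 & $\Dm=10^{-3}$ & $\Dm=10^{-6}$ & $\Dm=10^{-9}$\\
\hline
Condition \eqref{olddeg}, from \cite{JZ} & $1.25\times10^5$ & $1.25\times10^9$ & $1.25\times10^{13}$\\
Theorem~\ref{thm:acc} & $5\times10^3$ & $5\times10^6$ & $5\times10^9$\\
Theorem~\ref{thm:order} & $222$ & $1245$ & $7000$\\
Theorem~\ref{thm:corr} (corrected series) & $126$ & $126$ & $126$\\
\hline
\end{tabular}
\end{table}

Because the level $1/2$ now separates the spectrum exactly, the accuracy can be raised by composition. We use the standard amplifying polynomials (see, e.g., \cite{DGJSV})
\[
B_k(y)=\sum_{j=k+1}^{2k+1}\binom{2k+1}{j}y^j(1-y)^{2k+1-j}.
\]

\begin{corollary}\label{cor:amp}
Let $(d+2)L\ge4\pi$ and $\varepsilon=\omega(\Dm)$. For every $k\ge0$, the eigenvalues of $B_k(\tilde P)$ lie in $[0,1]$ and are placed relative to $1/2$ as those of $\tilde P$ are. Moreover,
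\[
\|P_S-B_k(\tilde P)\|\le\varepsilon\bigl(4\varepsilon(1-\varepsilon)\bigr)^k ,
\]
which tends to $0$ as $k\to\infty$ for every value of $\Dm$. If $d+2\ge4\pi/\Dm$, the bound is less than $12^{-k-1}$.
\end{corollary}

\begin{proof}
By the binomial theorem, $B_k$ maps $[0,1]$ into itself and $B_k(1-y)=1-B_k(y)$. In particular $B_k(\frac12)=\frac12$. For $0\le y\le\frac12$, each monomial $y^j(1-y)^{2k+1-j}$ in the sum is at most $y^{k+1}(1-y)^k$, and the coefficients add up to $4^k$. So $B_k(y)\le y(4y(1-y))^k\le y$, and the middle expression increases on $[0,\frac12]$. Now apply Theorem~\ref{thm:corr}. In the last case $\varepsilon\le5/256$, so $4\varepsilon<1/12$.
\end{proof}

An error $\epsilon$ is thus reached with total degree $O(\Dm^{-1}\log(1/\epsilon))$. This order is known for other polynomials \cite{EY,LC}. Here it comes together with an ordering that remains correct if the gap has been overestimated.

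\section{Convergence of the corrected CJ-FEAST SVDsolver}\label{sec:conv}

Let $\hat V^{(0)}\in\mathbb R^{n\times p}$ have orthonormal columns. With $\tilde P$ in place of $P$, the solver of \cite{JZ} generates the right subspaces $\mathcal V^{(k)}=\tilde P^k\,\mathrm{span}\{\hat V^{(0)}\}$ and projects $A$ onto $A\mathcal V^{(k)}$ and $\mathcal V^{(k)}$. Label the singular triplets so that $\tilde\gamma_1\ge\dots\ge\tilde\gamma_n$, and put $V_p=[v_1,\dots,v_p]$ and $V_{p,\perp}=[v_{p+1},\dots,v_n]$. The rates in \cite[Section 5]{JZ} are ratios of eigenvalues of the filter. We can now bound these ratios in advance.

\begin{theorem}\label{thm:solver}
Let $(d+2)L\ge4\pi$ and $\eta>0$. Suppose that $p<n$ is at least the number of angles $\theta_j$ in $(\beta-\eta,\alpha+\eta)$, and that $V_p^T\hat V^{(0)}$ is invertible. Put $E^{(0)}=V_{p,\perp}^T\hat V^{(0)}(V_p^T\hat V^{(0)})^{-1}$. Then the desired singular values are $\sigma_1,\dots,\sigma_{n_{sv}}$, and for $1\le i\le n_{sv}$ and $k\ge0$,
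\[
\tan\angle(v_i,\mathcal V^{(k)})\le\mu^k\|E^{(0)}\|,\qquad
\mu=\min\Bigl\{1-\frac14\min\Bigl\{1,\frac\eta\zeta\Bigr\},\ \frac52\Bigl(\frac\zeta\eta\Bigr)^3\Bigr\}<1 .
\]
In particular, $\mu<1/25$ if $d+2\ge4\pi/\min\{L,\eta\}$.
\end{theorem}

\begin{proof}
The first claim follows from Theorem~\ref{thm:corr}, which also gives $\tilde\gamma_i\ge\frac12$ for $i\le n_{sv}$. At least $n-p$ angles lie outside $(\beta-\eta,\alpha+\eta)$. By \eqref{corrpt}, the corresponding eigenvalues of $\tilde P$ are at most $\omega(\eta)=\mu/2$. Hence $\tilde\gamma_{p+1}\le\mu/2$.

For $i\le n_{sv}\le p$, the vector
\[
y=\hat V^{(0)}(V_p^T\hat V^{(0)})^{-1}e_i=v_i+V_{p,\perp}E^{(0)}e_i
\]
lies in $\mathcal V^{(0)}$. So $\mathcal V^{(k)}$ contains $\tilde P^ky=\tilde\gamma_i^kv_i+w$, where $w\perp v_i$ and $\|w\|\le\tilde\gamma_{p+1}^k\|E^{(0)}\|$. This proves the bound. Finally, $\zeta/\eta\le1/4$ gives $\mu\le5/128<1/25$.
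\end{proof}

\begin{remark}
Every $p$ with $n_{sv}\le p<n$ is admissible for some $\eta>0$, and $V_p^T\hat V^{(0)}$ is invertible for almost every start. One iteration needs $2(d+1)p$ products with $A$ or $A^T$. With $d+2=\lceil4\pi/\min\{L,\eta\}\rceil$, an accuracy $\epsilon$ in Theorem~\ref{thm:solver} therefore costs
\[
O\Bigl(\frac{p\,\log(2+\|E^{(0)}\|/\epsilon)}{\min\{L,\eta\}}\Bigr)
\]
products, independently of $\Dm$. When $L=\alpha-\beta$ and $\eta$ is comparable to $L$, this suggests a degree proportional to $(\alpha-\beta)^{-1}$ in place of the choice $(\alpha-\beta)^{-4/3}$ in \cite{JZ}. The same scaling is adopted for Lanczos damping in \cite{XNLZ}.
\end{remark}

\begin{remark}
For the uncorrected $P$ with $NL\ge4\pi$, Theorem~\ref{thm:point} shows that the desired eigenvalues are at least $\frac12-R(L/2)\ge\frac7{16}$. The same proof then gives the factor $\frac{16}7(\zeta/\eta)^3$ whenever this number is below $1$. So in subspace iteration the correction matters when $\eta$ is small compared with $\zeta$, as it can be for $p$ close to $n_{sv}$. Theorem~\ref{thm:solver} concerns subspaces. To pass to individual Ritz vectors by \cite[Theorem 5.2]{JZ}, one still needs the separation of Ritz values assumed there.
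\end{remark}

\section{Conclusions}\label{sec:end}

For an interval strictly inside the singular spectrum, the error of the CJ approximate spectral projector is of exact order $(N\Dm)^{-3}$ once $N\Dm\ge\pi$. The correct ordering of its eigenvalues sets in much earlier, at a degree of order $\Dm^{-1/4}$, and this order is optimal unless $\alpha+\beta=\pi$. When $NL\ge4\pi$, a shift of the two ends makes the ordering correct for every gap without changing the cost of an iteration. The proofs use only the eigendecomposition of $S$, so they apply equally to real symmetric and complex Hermitian eigenvalue problems. We have not determined whether a similar correction exists for $NL<4\pi$, and we have not studied rounding errors or practical performance.

\end{document}
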